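# Optimization beyond 2-Monotone Capacities: the Oracle Complexity of Generalized Minimax Regret for Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear programs whose objective is one of $l$ scenarios, when knowledge about the true scenario is a capacity given by an evaluation oracle. The worst-case expected regret is known to be minimizable in polynomial time if the capacity is 2-monotone. We show that on every strictly larger class of capacities closed under mixtures and images, exact minimization needs exponentially many queries. We then turn to approximation for coherent lower probabilities. The best ratio attainable with polynomially many queries is $\Theta(l)$. If all nonzero upper probabilities exceed $2^{-d}$, where $2\log_2 l\le d\le l/\log_2^2 l$, it is $\Theta(d\log(l/d))$. Our algorithms are deterministic, while our lower bounds hold for randomized algorithms and use no complexity assumption.

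**Keywords:** Minimax regret · Capacities · Coherent lower probabilities · Natural extension · Oracle complexity.

## 1 Introduction

When the objective of an optimization problem is uncertain, one can often bound the probabilities of events without knowing them. A natural goal is then to minimize the largest expected regret compatible with these bounds. Vu, Afifi, Lefèvre and Pichon [12] formulated this criterion for capacities, extending Yager's criterion for belief functions [15]. They proved that, for linear programs, it can be optimized in polynomial time from an evaluation oracle if the capacity is 2-monotone. The same hypothesis underlies recent algorithms for upper entropy [13].

However, the basic rationality requirement on probability bounds is the weaker property of *coherence* [14]. The lower envelope of any set of probabilities is coherent, but it need not be 2-monotone. Without 2-monotonicity, the Choquet integral no longer gives all upper expectations [3], which has motivated approximations by 2-monotone capacities [9]. The failure of one formula does not exclude other algorithms, so two questions remain. Is 2-monotonicity necessary for tractability? And how well can one decide under coherence alone?

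This paper addresses both in the oracle model of [12]. Among classes closed under mixtures and images, the 2-monotone capacities form a maximal tractable class (Theorem 3). For coherent lower probabilities, Theorems 1 and 2 give the following optimal ratios for polynomially many queries. Here $l$ is the number of scenarios, and *depth at most $d$* means that all nonzero upper probabilities exceed $2^{-d}$.

| Coherent lower probabilities | Upper expectation of a nonnegative vector | Generalized minimax regret |
|---|---|---|
| depth at most $\lceil\gamma\log_2 l\rceil$, fixed $\gamma\ge2$ | $\Theta(\log l)$ | $\Theta(\log^2 l)$ |
| depth at most $d$, with $2\log_2 l\le d\le l/\log_2^2 l$ | $\Theta(d)$ | $\Theta(d\log(l/d))$ |
| unrestricted depth | $\Theta(l)$ | $\Theta(l)$ |

In the last row, querying only the singletons is optimal up to a constant factor, even among algorithms allowed $2^{\varepsilon l}$ queries for a small constant $\varepsilon>0$. To our knowledge, these are the first query lower bounds for the two problems. Their main ingredient is a way of imposing a weighted linear inequality on a credal set, through bounds on events alone, so that the oracle almost never reveals it.

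Sections 2 and 3 give the background and the problem. Section 4 contains the algorithms and Section 5 the lower bounds. Section 6 treats arbitrary extensions of the 2-monotone class, and Section 7 concludes.

## 2 Lower probabilities

Let $\Omega$ be a set of $l$ elements. For $z\in\mathbb R^\Omega$ and $A\subseteq\Omega$, we write $z(A):=\sum_{s\in A}z_s$, and $\mathbf 1_A$ is the indicator vector of $A$. A *capacity* is a nondecreasing function $\mu:2^\Omega\to[0,1]$ with $\mu(\emptyset)=0$ and $\mu(\Omega)=1$. We mostly work with its *conjugate* $\nu(A):=1-\mu(\Omega\setminus A)$, whose values are called upper probabilities. The *credal set* of $\mu$ is
$$\mathcal M(\mu):=\{p\in\mathbb R^\Omega_{\ge0}: p(\Omega)=1,\ p(A)\le\nu(A)\ \forall A\subseteq\Omega\}.$$
If it is nonempty, the upper expectation, or *natural extension*, of $r\in\mathbb R^\Omega$ is $\overline E(r):=\max_{p\in\mathcal M(\mu)}p^Tr$.

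The capacity $\mu$ is a *coherent lower probability* if $\nu(A)=\overline E(\mathbf 1_A)$ for all $A$. In that case $\nu$ is subadditive. The capacity is *2-monotone* if $\nu$ is submodular, that is, if all second differences
$$\partial_{st}\nu(A):=\nu(A\cup\{s,t\})-\nu(A\cup\{s\})-\nu(A\cup\{t\})+\nu(A)\qquad(s\ne t,\ s,t\notin A)$$
are nonpositive. Belief functions are 2-monotone, and 2-monotone capacities are coherent [6].

*Remark 1.* Let $\mathcal P$ be a nonempty set of probability vectors defined by upper and lower bounds on the probabilities of some events, and put $\nu(A):=\max_{p\in\mathcal P}p(A)$. Then the corresponding $\mu$ is coherent and $\mathcal M(\mu)=\mathcal P$. Indeed, $\mathcal P\subseteq\mathcal M(\mu)$, and each defining bound follows from the constraint of $\mathcal M(\mu)$ for the event or for its complement.

## 3 Problem Formulation

### 3.1 The generalized minimax regret criterion

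We consider the linear program
$$\min\{c^Tx: x\in\mathcal X\},\tag{P}$$
where $\mathcal X$ is a nonempty polytope given by explicit rational inequalities. Each $s\in\Omega$ indexes a rational scenario $c^s$. The regret of $x$ under $s$ is $R_s(x):=(c^s)^Tx-\min_{y\in\mathcal X}(c^s)^Ty$. The vector $R(x)$ is affine in $x$ and nonnegative on $\mathcal X$. The problem introduced in [12] is
$$\mathrm{OPT}:=\min_{x\in\mathcal X}f(x),\qquad f(x):=\overline E(R(x)).\tag{CGMR}$$
A point $x\in\mathcal X$ is *$\rho$-approximate* if $f(x)\le\rho\,\mathrm{OPT}$. Subscripts and primes on $\mu$ carry over to $\nu$, $\overline E$ and $f$.

### 3.2 The computational model

**Assumption 1.** *The capacity is accessed only through an oracle returning $\mu(A)$, or equivalently $\nu(A)$, for a queried event $A$.*

For statements about running time, the answers are rational and a bound on their encoding length counts toward the input size. Lower bounds count queries only. Throughout, $d$ is a positive integer bounding the depth, and $D:=\min\{d,l\}$.

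## 4 When $\mu$ is coherent: approximation algorithms

**Theorem 1.** *Let $\mu$ be coherent with depth at most $d$, and let $\alpha:=4D(1+\ln(2l/D))$. Each of the following can be computed in deterministic polynomial time:*

*(a) for any rational $r\ge0$, a number $v$ with $v\le\overline E(r)\le2Dv$, using $l$ queries;*

*(b) an $l$-approximate solution of (CGMR), using $l$ queries;*

*(c) a $2\alpha$-approximate solution of (CGMR).*

The proof rests on two lemmas. Call $q\ge0$ a *minorant* if $q\le p$ for some $p\in\mathcal M(\mu)$. A minorant satisfies $q^TR(x)\le f(x)$ on $\mathcal X$, so it provides a valid cut. Let $\eta_a:=\sum_{i=1}^a1/i$.

**Lemma 1.** *For nonempty $S\subseteq\Omega$, one can find with $O(|S|^2)$ queries a nonempty $A\subseteq S$ such that $\frac{\nu(S)}{\eta_{|S|}|A|}\mathbf 1_A$ is a minorant.*

*Proof.* Put $\lambda:=\nu(S)/\eta_{|S|}$ and start with $A=S$. As long as some $s\in A$ satisfies $\nu(A)-\nu(A\setminus\{s\})<\lambda/|A|$, delete it. If all elements were deleted, summing these inequalities would give $\nu(S)<\lambda\eta_{|S|}=\nu(S)$. So the final $A$ is nonempty. By coherence, some $p\in\mathcal M(\mu)$ has $p(A)=\nu(A)$. For every $s\in A$,
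$$p_s=p(A)-p(A\setminus\{s\})\ge\nu(A)-\nu(A\setminus\{s\})\ge\lambda/|A|.\qquad\square$$

**Lemma 2.** *Given a rational $r\ge0$, one can find in polynomial time a minorant $q$ of the form in Lemma 1 with $\overline E(r)\le\alpha\,q^Tr$.*

*Proof.* Number the elements so that $r_1\ge\dots\ge r_l$, and let $A_i:=\{1,\dots,i\}$. For $j\ge1$, put
$$I_j:=\{i:2^{-j}<\nu(A_i)\le2^{1-j}\}.$$
Let $J:=\{j:I_j\ne\emptyset\}$, so that $1\le|J|\le D$, and let $i_j:=\min I_j$ for $j\in J$. Every $p\in\mathcal M(\mu)$ vanishes outside the sets $I_j$ and satisfies $p(I_j)\le2^{1-j}$. Hence
$$\overline E(r)\le\sum_{j\in J}2^{1-j}r_{i_j}.\tag{1}$$

For $j\in J$, let $S_j:=\{i_j\}\cup I_{j+1}\subseteq A_{i_j}$. The set $A_{i_j}\setminus S_j$ is an initial segment with upper probability at most $2^{-j-1}$. By subadditivity, $\nu(S_j)>2^{-j-1}$. Lemma 1 applied to $S_j$ thus gives a minorant $q^j$ with $(q^j)^Tr\ge2^{-j-1}r_{i_j}/\eta_{|S_j|}$. Choose $q$ among the $q^j$ to maximize $q^Tr$. By (1),
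$$\overline E(r)\le4\,q^Tr\sum_{j\in J}\eta_{|S_j|}.$$
Finally, $\sum_{j\in J}|S_j|\le2l$ and $\eta_a\le1+\ln a$. By concavity, the last sum is at most $|J|(1+\ln(2l/|J|))$. This expression increases with $|J|$ on $[1,l]$, so it is at most $\alpha/4$. □

*Proof (of Theorem 1).* (a) In the notation of Lemma 2, take $v:=\max_ir_i\nu(A_i)$. Coherence gives $v\le\overline E(r)$, and each term of (1) is at most $2v$.

(b) By coherence, $f(x)\le\sum_s\nu(\{s\})R_s(x)\le l f(x)$ on $\mathcal X$. Minimizing the middle expression is a linear program. Its solution is $l$-approximate, and its value $\tau_0$ satisfies $\tau_0/l\le\mathrm{OPT}\le\tau_0$.

(c) If $\tau_0=0$, the solution from (b) is optimal. Otherwise, for $\tau>0$, let $\mathcal X_\tau$ be the set of $x\in\mathcal X$ such that $q^TR(x)\le\tau$ for all minorants $q$ of the form in Lemma 1. This polytope is defined by inequalities of polynomial encoding length, and it is nonempty if $\tau\ge\mathrm{OPT}$. Given a separation oracle for such a polytope, the ellipsoid method finds a point in it or declares it empty in polynomial time [7, Theorem 6.4.1].

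We answer the method's request at a point $x$ as follows. If $x\notin\mathcal X$, return a violated constraint of $\mathcal X$. Otherwise apply Lemma 2 to $R(x)$. If $q^TR(x)>\tau$, return the constraint given by $q$. If not, stop and *accept* $x$, which then satisfies $f(x)\le\alpha\tau$.

Until a point is accepted, these are valid answers of a separation oracle. If the method outputs a point of $\mathcal X_\tau$, that point passes the same test. Thus some point is accepted whenever $\tau\ge\mathrm{OPT}$. We try $\tau=\tau_0/l,\,2\tau_0/l,\,4\tau_0/l,\dots$ until a point is accepted. This takes $O(\log l)$ rounds and ends with $\tau\le2\,\mathrm{OPT}$. □

*Remark 2.* The ideas in Lemma 1 are known. Deleting elements that do not cover an equal share, with a harmonic loss, is standard in cost sharing [10,4]. Bounding a supporting vector from below by marginal values is used for fractionally subadditive functions in [5].

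## 5 When $\mu$ is coherent: lower bounds

**Theorem 2.** *Let $l\ge2$, $d\ge2\log_2l$ and $\log_2l\le k\le l/10^6$ be integers. Consider a randomized algorithm that, for every coherent $\mu$ of depth at most $d$ on $l$ scenarios, makes at most $2^k$ queries and succeeds with probability at least $2/3$.*

*(a) If its task is to return a $\rho$-approximate solution of (CGMR) for any given linear program, then*
$$\rho\ge10^{-9}\,D\,\ln\Big(2+\frac l{Dk}\Big).$$

*(b) If its task is to return $v$ with $v\le\overline E(r)\le\rho v$ for any given $r\ge0$, then $\rho\ge10^{-8}D$.*

We have not optimized the constants. The proof starts from a fixed credal set and cuts it by randomly chosen bounds on events. The cut makes one solution much better than those an algorithm can find. Yet for any given event, it almost certainly leaves a probability that attains the original upper bound.

We use McDiarmid's inequality [1, Theorem 6.2]: if $\Phi$ is a function of independent variables and changing the $i$-th changes $\Phi$ by at most $\gamma_i$, then each of the events $\pm(\Phi-\mathbb E\Phi)\ge t$ has probability at most $\exp(-2t^2/\sum_i\gamma_i^2)$.

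### 5.1 The instances

Fix positive integers $L,n,k$, and put $m:=10^4(L+k)$ and $w_j:=2^{j-L}$ for $1\le j\le L$. The set $\Omega$ consists of:

- *levels* $B_1,\dots,B_L$, each partitioned into $n$ pairs, with union $B$;
- a slack element $*$;
- three *blocks* $U,V,V'$, each partitioned into $m$ triples;
- *null* elements, which bring the total to $l$.

The linear program has one variable per element:
$$\mathcal X:=\{x\in\mathbb R^\Omega_{\ge0}: x_s+x_t=1\text{ for each pair }\{s,t\},\ \ x_s=0\text{ for }s\notin B\}.$$
Let $c^s:=\mathbf 1_{\{s\}}/w_j$ for $s\in B_j$, and $c^s:=\mathbf 1_{\{s\}}$ for $s\notin B$. Then $R_s(x)=x_s/w_j$ on $B_j$, and all other regrets vanish.

Define $g$ on the nonnegative integers by $g(0)=0$, $g(1)=1$ and
$$g(a)-g(a-1)=\frac1{\max\{a,40k\}}\quad(2\le a\le n),\qquad g(a)=g(n)\quad(a>n).$$
Its increments are nonincreasing, and the $a$-th is at most $1/a$. The number $T:=g(n)$ satisfies
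$$1+\max\Big\{0,\ \ln\frac{n+1}{40k+1}\Big\}\le T\le n.\tag{2}$$
For $A\subseteq B$, put $G(A):=\max_jw_j\,g(|A\cap B_j|)$, so that $G(B)=T$.

We scale probabilities by $Z:=T+9m$. Let $\mathcal P_0$ be the set of $z\in\mathbb R^\Omega_{\ge0}$ such that:

- $z(A)\le G(A)$ for all $A\subseteq B$, and $z(B\cup\{*\})=T$;
- in each triple, the coordinates are at most $2$ and sum to $3$;
- $z$ vanishes on null elements.

The *hidden data* $\omega$ consist of a set $H$ containing one element of each pair and, for each block $Y$ and each $1\le j\le L$, a set $C^Y_j$ containing one element of each triple of $Y$. All these choices are uniform and independent. Write
$$u_j:=z(C_j^U)-m,\qquad v_j:=z(C_j^V)-m,\qquad v'_j:=z(C_j^{V'})-m,\qquad v_0:=v'_0:=0.$$
Let $\mathcal P_\omega$ be the set of $z\in\mathcal P_0$ satisfying
$$u_j\ge v_{j-1}+v'_{j-1}+z(H\cap B_j),\quad v_j\ge u_j,\quad v'_j\ge u_j\quad(1\le j\le L),\qquad u_L\le3.\tag{3}$$

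Each inequality in (3) bounds the mass of a single event, because the sets it involves lie in different parts of $\Omega$ and each block has total mass $3m$. For instance, for $j\ge2$ the first one reads
$$z\big((U\setminus C^U_j)\cup C^V_{j-1}\cup C^{V'}_{j-1}\cup(H\cap B_j)\big)\le4m.$$
The set $\mathcal P_\omega$ contains the vector equal to $T$ on $*$, to $1$ on the blocks and to $0$ elsewhere. By Remark 1, $\mathcal P_0/Z$ and $\mathcal P_\omega/Z$ are exactly the credal sets of coherent lower probabilities $\mu_0$ and $\mu_\omega$.

**Lemma 3.** *For every $\omega$, we have $f_\omega(\mathbf 1_H)\le3/Z$. Moreover, some $p^\omega\in\mathcal M(\mu_\omega)$ satisfies*
$$(p^\omega)^TR(x)=\frac{T\,x(B\setminus H)}{6nZ}\qquad\forall x\in\mathcal X.$$

*Proof.* With $u_0:=0$, (3) gives $u_j\ge2u_{j-1}+z(H\cap B_j)$. Hence every $z\in\mathcal P_\omega$ satisfies
$$z^TR(\mathbf 1_H)=\sum_j2^{L-j}z(H\cap B_j)\le u_L\le3.$$

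For the second claim, let $z$ equal $w_jT/(6n)$ on $B_j\setminus H$, $1$ on the blocks, and $0$ on $H$ and on null elements. Put $z_*:=T-z(B)$, which is nonnegative as $z(B)\le T/3$. All terms $u_j,v_j,v'_j,z(H\cap B_j)$ vanish, so (3) holds. It remains to check $z(A)\le G(A)$, and it suffices to do so for nonempty $A\subseteq B\setminus H$.

For $1\le a\le n$ and $t:=\ln(n/a)$, we have $T\le g(a)+t\le(1+t)g(a)$. Since $(1+t)^2e^{-t}\le4/e<2$, it follows that
$$a/n\le2\,(g(a)/T)^2,$$
which also holds for $a=0$. Put $a_j:=|A\cap B_j|\le n$ and $\theta_j:=w_jT/G(A)$. Then $g(a_j)/T\le1/\theta_j$, and therefore
$$z(A)=\frac{G(A)}6\sum_j\theta_j\frac{a_j}n\le\frac{G(A)}6\sum_j\min\{\theta_j,2/\theta_j\}\le G(A).$$
For the last step, note that $\theta_{j+1}=2\theta_j$. So the terms with $\theta_j\le1$ sum to at most $2$, and the others to at most $4$. Take $p^\omega:=z/Z$. □

### 5.2 The oracle does not reveal the hidden constraints

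The next lemma shows that a block can carry any short vector in the masses of its hidden sets while still maximizing a prescribed event.

**Lemma 4.** *Fix a block $Y$ and $A\subseteq Y$. With probability at least $1-e^{-5k}$, the following holds. For every $y\in\mathbb R^L$ with $\|y\|_2\le m/7$, some $z\in\mathbb R^Y_{\ge0}$ maximizes $z(A)$ under the triple constraints and satisfies $z(C^Y_j)-m=y_j$ for all $j$.*

*Proof.* We can order the $t$-th triple and choose a sign $\epsilon_t$ so that all points
$$(1,1,1)+\epsilon_t\big(1,-\tfrac12,-\tfrac12\big)+\sigma_t(0,1,-1),\qquad|\sigma_t|\le\tfrac12,$$
are feasible and maximize the mass of $A$ in that triple. If $A$ contains exactly one of its elements, put that element first and take $\epsilon_t=1$. If $A$ contains exactly two, put the other element first and take $\epsilon_t=-1$. Otherwise any choice works.

For these points, the vector $(z(C^Y_j)-m)_j$ equals $\sum_{t=1}^m(\xi_t+\sigma_t\zeta_t)$. Here $\xi_t,\zeta_t\in\mathbb R^L$, and the pairs $(\xi_{tj},\zeta_{tj})$ are independent and uniform on $\{(\epsilon_t,0),(-\epsilon_t/2,1),(-\epsilon_t/2,-1)\}$. As the $\sigma_t$ vary, this vector ranges over a compact convex set with support function
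$$\Phi(h)=\sum_{t=1}^m\Big(h^T\xi_t+\tfrac12|h^T\zeta_t|\Big).$$
It suffices to show that $\Phi\ge m/7$ on the unit sphere.

Fix a unit vector $h$ and let $Q:=h^T\zeta_t$. Then $\mathbb E\xi_t=0$, $\mathbb EQ^2=2/3$ and $\mathbb EQ^4\le4/3$. By Hölder's inequality,
$$\frac{\sqrt2}3\le\frac{(\mathbb EQ^2)^{3/2}}{(\mathbb EQ^4)^{1/2}}\le\mathbb E|Q|\le\sqrt{2/3}.$$
Thus $0.235m\le\mathbb E\Phi(h)\le0.409m$. Changing the pair $(\xi_{tj},\zeta_{tj})$ changes $\Phi(h)$ by at most $2|h_j|$. McDiarmid's inequality with deviation $m/30$ gives
$$0.2m\le\Phi(h)\le0.45m\tag{4}$$
except with probability $2e^{-m/1800}$.

By the usual volume bound, the sphere has a $\frac1{10}$-net with at most $21^L$ points. So (4) holds on the whole net except with probability $2\cdot21^Le^{-m/1800}\le e^{-5k}$. Suppose it does. Since $\Phi$ is sublinear, its maximum $\Phi_{\max}$ on the sphere satisfies $\Phi_{\max}\le0.45m+\Phi_{\max}/10$, so $\Phi_{\max}\le m/2$. For a unit vector $h$ and a nearest net point $h'$,
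$$\Phi(h)\ge\Phi(h')-\Phi(h'-h)\ge0.2m-0.05m>m/7.\qquad\square$$

**Lemma 5.** *For each fixed $A\subseteq\Omega$, we have $\nu_\omega(A)=\nu_0(A)$ with probability at least $1-4e^{-5k}$. If $n=1$, this also holds for every fixed $H$.*

*Proof.* Since $\mathcal P_\omega\subseteq\mathcal P_0$, it suffices to find a maximizer of $z(A)$ over $\mathcal P_0$ that satisfies (3). The set $\mathcal P_0$ is a product, so we can maximize separately on $B\cup\{*\}$ and on each block.

We first choose an optimal $z$ on $B\cup\{*\}$ such that
$$\sum_iz(H\cap B_i)/w_i\le3.\tag{5}$$
If $*\in A$, put the whole mass $T$ on $*$. Otherwise, choose a level $j$ attaining the maximum in $G(A\cap B)$; this choice does not depend on $\omega$. Let $a:=|A\cap B_j|$ and $a':=|A\cap B_j\cap H|$. List $A\cap B_j$ with the elements of $H$ last, and give the $i$-th element mass $w_j(g(i)-g(i-1))$. Give mass $0$ to the rest of $B$, and the remainder to $*$.

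As the increments of $g$ are nonincreasing, $z(A')\le w_jg(|A'\cap B_j|)\le G(A')$ for all $A'\subseteq B$. Also $z(A\cap B)=G(A\cap B)$. So $z$ is feasible and optimal on $B\cup\{*\}$.

The left side of (5) equals $g(a)-g(a-a')$. If $a\le40k$, which is automatic for $n=1$, this is at most $g(a)\le2$. Suppose $a>40k$. The variable $a'$ has mean $a/2$ and depends on at most $a$ independent choices, each changing it by at most $1$. So $a'\le3a/4$ except with probability $e^{-a/8}\le e^{-5k}$. In that case $g(a)-g(a-a')\le a'/(a-a')\le3$, which proves (5).

Now put $y_0:=0$ and $y_i:=2y_{i-1}+z(H\cap B_i)$. By (5), $y_L\le3$. Hence $0\le y_i\le3\cdot2^{i-L}$ and $\|y\|_2\le6\le m/7$. Except with probability $3e^{-5k}$, Lemma 4 provides maximizers on all three blocks with $u_i=v_i=v'_i=y_i$ for all $i$. The resulting vector satisfies (3). □

**Lemma 6.** *Let $l\le2^k$ and $Ln\ge16$. For every randomized algorithm that makes at most $2^k$ queries and outputs $x\in\mathcal X$, there is an $\omega$ such that:*

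*(i) all nonzero values of $\nu_\omega$ are at least $2^{1-L}/Z$;*

*(ii) on $\mu_\omega$, the output satisfies $x(B\setminus H)\ge Ln/4$ with probability at least $3/4$.*

*Proof.* Fix the random bits of the algorithm and run it on $\mu_0$. Its queries and its output $x$ do not depend on $\omega$. By Lemma 5, $\nu_\omega$ agrees with $\nu_0$ on these queries and on all singletons, except with probability
$$4(2^k+l)e^{-5k}\le16e^{-5}<1/9.\tag{6}$$
When it does, the run on $\mu_\omega$ is identical. Property (i) then holds as well, since it holds for $\nu_0$ on singletons and $\nu_\omega$ is monotone and subadditive.

Next, $x(B\setminus H)$ is a sum of $Ln$ independent variables in $[0,1]$, each with mean $1/2$. It is below $Ln/4$ with probability at most $e^{-Ln/8}\le e^{-2}$. Since $1/9+e^{-2}<1/4$, both (i) and the inequality in (ii) hold with probability at least $3/4$ over $\omega$ and the random bits. Averaging gives the required $\omega$. □

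*Proof (of Theorem 2).* We may assume that the algorithm respects its query bound and gives an output of the required type on all oracles, by halting it if necessary. Take $L:=\lfloor\min\{d/2,\,l/10^6\}\rfloor$, so that $D/(2\cdot10^6)\le L\le D$.

For any $1\le n\le l/(4L)$, the number of non-null elements is $2Ln+1+9m\le l/2+1+0.18\,l\le l$. Also $Z\le l\le2^{d/2}$, and so $2^{1-L}/Z>2^{-d}$. Hence $\mu_0$ has depth at most $d$, and so does every $\mu_\omega$ with property (i).

(a) Take $n:=\lfloor l/(4L)\rfloor$, so that $Ln\ge l/8\ge16$. For the $\omega$ of Lemma 6, Lemma 3 gives $\mathrm{OPT}\le3/Z$. It also shows that the output satisfies $f_\omega(x)\ge TL/(24Z)$ with probability at least $3/4$. Therefore $\rho\ge TL/72$. By (2),
$$T\ge1+\max\Big\{0,\ \ln\frac l{164Dk}\Big\}\ge\frac16\ln\Big(2+\frac l{Dk}\Big),$$
and the claim follows.

(b) Take $n:=1$, so that $T=1$. Fix $H$ and let $r:=R(\mathbf 1_H)$. Lemma 3 gives $\overline E_\omega(r)\le3/Z$. The same lemma, applied to hidden data with $B\setminus H$ in place of $H$, gives a point of $\mathcal M(\mu_0)$ showing that $\overline E_0(r)\ge L/(6Z)$.

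Draw the sets $C_j^Y$ at random, and run the algorithm on $\mu_0$ and $\mu_\omega$ with the same random bits. As in (6), the runs coincide and $\mu_\omega$ has depth at most $d$, except with probability $1/9$. Since $1/9+1/3+1/3<1$, some value $v$ is a correct answer for both capacities. Thus $L/(6Z)\le\rho v\le3\rho/Z$, and $\rho\ge L/18$. □

These linear programs have encoding length polynomial in $l$. So do the oracle answers, which are optimal values of linear programs with coefficients in $\{0,\pm1\}$ and right-hand sides of polynomial length. Taking $k=O(\log l)$ in Theorem 2 and comparing with Theorem 1 therefore yields the table of Section 1. For its last row, one can take $d=l$ and $k=\lfloor l/10^6\rfloor$.

*Remark 3.* For $n=1$, the capacity $\mu_0$ is a belief function with $L+9m$ focal sets. They are the sets $\{*\}\cup B_j\cup\dots\cup B_L$, with mass $(w_j-w_{j-1})/Z$ where $w_0:=0$, and the two-element subsets of the triples, with mass $1/Z$. So a coherent lower probability can agree with a belief function with $O(l)$ focal sets on all but an exponentially small fraction of events, while their upper expectations of a nonnegative vector differ by a factor proportional to $l$. This example uses exponentially small probabilities. In the first row of the table, the costs and the inverses of nonzero upper probabilities are polynomially bounded.

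*Remark 4.* Hiding a random set from a value oracle is a standard technique, see, e.g., [11]. Lemma 4 is a variant of the fact behind Kashin's representations, that a random projection of a cube contains a large ball [8]. To our knowledge, its use to conceal the constraints (3) in a credal set is new.

## 6 Beyond 2-monotone capacities

One might still hope to solve (CGMR) exactly on some class only slightly larger than the 2-monotone one. The *image* of a capacity $\mu$ on $\Omega$ under $\varphi:\Omega\to\Omega'$ is the capacity $A\mapsto\mu(\varphi^{-1}(A))$ on $\Omega'$. Call a class of capacities on finite sets *closed* if it is stable under images and under mixtures, i.e., convex combinations of capacities on the same set. Belief functions, 2-monotone capacities and coherent lower probabilities all form closed classes. Both operations commute with conjugation.

**Theorem 3.** *There is a constant $\varepsilon>0$ with the following property. Let $\mathcal C$ be a closed class containing all 2-monotone capacities and at least one other capacity. Suppose a randomized algorithm solves (CGMR) exactly, with probability at least $2/3$, for all linear programs and all members of $\mathcal C$ with nonempty credal set. Then, for all large $l$, it makes more than $2^{\varepsilon l}$ queries on some instance with $l$ scenarios.*

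*Proof.* Use the construction of Section 5.1 with $L=1$ and $n=\lceil41e^{72}\rceil k$. Then $T>72$ by (2). There are $O(k)$ non-null elements, so for large $l=|\Omega|$ we can take $k$ proportional to $l$.

Add a new pair $\{\top,\bot\}$, with constraint $x_\top+x_\bot=1$ and scenarios $\mathbf 1_{\{\top\}},\mathbf 1_{\{\bot\}}$. On $\Omega':=\Omega\cup\{\top,\bot\}$, the regret vector of a feasible $x$ is $x$ itself, and its entries sum to $n+1$. We will embed every $\mu_\omega$ in a member of $\mathcal C$ on $\Omega'$.

Call $A\subseteq\Omega'$ *special* if $\top\in A$ and $\bot\notin A$. Call a second difference $\partial_{st}(\cdot)(A)$ *critical* if $A$ is special and $s,t\in\Omega$. Note that the second differences of any capacity lie in $[-1,1]$. We need two auxiliary set functions, neither depending on $\omega$.

First, some member of $\mathcal C$ has a conjugate $\hat\nu$ with $\Delta:=\partial_{ii'}\hat\nu(S)>0$ for some $S,i,i'$. For distinct $s,t\in\Omega$, map $i$ to $s$, $i'$ to $t$, $S$ to $\top$, and all other elements to $\bot$. Let $\psi$ be the average of the resulting $l(l-1)$ images of $\hat\nu$. Then $\psi$ is the conjugate of a member of $\mathcal C$. Exactly two of the images contribute to a given critical second difference, so each critical second difference of $\psi$ equals
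$$\delta:=\frac{2\Delta}{l(l-1)}\in(0,1].$$

Second, consider the digraph with arcs $s\to\top$ and $\bot\to s$ for $s\in\Omega$, together with $\bot\to\top$. Let $\kappa(A)$ be the number of arcs leaving $A$, and define
$$\pi(A):=(l^2+2)\,\kappa(A)+\begin{cases}0&\text{if $A$ is special,}\\ |A\cap\Omega|\cdot|\Omega\setminus A|&\text{otherwise.}\end{cases}$$
This function is nonnegative and vanishes on $\emptyset$, on $\Omega'$ and on special sets. For $s,t\in\Omega$, its second differences are $0$ if critical and $-2$ otherwise. Any other two elements are joined by one arc, so their second differences are at most $-(l^2+2)+l^2/2\le-2$.

Now put $K:=2+\max\pi$ and
$$F(A):=K|A|+\pi(A)+\delta\,\nu_\omega(A\cap\Omega),\qquad Z':=F(\Omega')=K(l+2)+\delta.$$
The critical second differences of $F-\psi$ are at most $0+\delta-\delta=0$, and the others are at most $-2+1+1=0$. So $F-\psi$ is submodular. It vanishes on $\emptyset$, and it is increasing by the choice of $K$. Hence $(F-\psi)/(Z'-1)$ is the conjugate of a 2-monotone capacity. It follows that
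$$\nu':=\frac F{Z'}=\frac1{Z'}\,\psi+\Big(1-\frac1{Z'}\Big)\frac{F-\psi}{Z'-1}$$
is the conjugate of some $\mu'\in\mathcal C$. Each query to $\mu'$ can be answered with one query to $\mu_\omega$.

Extend the vector $p^\omega$ of Lemma 3 by zeros. Since $\pi\ge0$, the vector $(K\mathbf 1_{\Omega'}+\delta p^\omega)/Z'$ lies in $\mathcal M(\mu')$. Thus every feasible $x$ satisfies
$$Z'f'(x)\ge K(n+1)+\delta\,\frac{T\,x(B\setminus H)}{6nZ}.$$
On the other hand, $H\cup\{\top\}$ is special and $\nu_\omega(H)=f_\omega(\mathbf 1_H)\le3/Z$, so
$$Z'f'(\mathbf 1_{H\cup\{\top\}})\le F(H\cup\{\top\})\le K(n+1)+3\delta/Z.$$
Every optimal solution for $\mu'$ therefore has $x(B\setminus H)\le18n/T<n/4$. An exact algorithm using at most $2^k$ queries would produce such a point with probability at least $2/3$ for every $\omega$, contradicting Lemma 6. As $k$ is proportional to $|\Omega'|=l+2$, the theorem follows. □

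*Remark 5.* Together with [12, Proposition 3], Theorem 3 shows that a closed class containing the 2-monotone capacities is tractable in the oracle model if and only if it contains nothing else. Submodularity has a similar maximality property for soft constraint satisfaction, in the sense of NP-hardness [2].

## 7 Conclusion

For generalized minimax regret linear programming with an evaluation oracle, we have shown that the 2-monotone capacities form a maximal tractable closed class. For coherent lower probabilities, the optimal approximation ratio with polynomially many queries is linear in the number of scenarios. It drops to $\Theta(\log^2l)$ when nonzero upper probabilities exceed $l^{-\gamma}$ for a fixed $\gamma\ge2$. For depth bounds $d$ between $l/\log_2^2l$ and $l$, our bounds for (CGMR) may differ by a factor $O(\log\log l)$, and our lower bounds do not cover $d<2\log_2l$. These two ranges remain open, as does the approximability of specific combinatorial problems under coherent lower probabilities.
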